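# Achieving Robust Scalar Decisions with Boundedly Many Features under Strongly Log-Concave Covariates and $\ell_q$ Transport, $q>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Wasserstein distributionally robust optimization (DRO) for contextual problems in which the covariates are perturbed and the policy may be any function of $s$ covariates. Suppose that the transport cost is the $\ell_q$ norm with $q>2$, the covariates have a bounded density relative to a 1-strongly log-concave law, and the decision is a bounded scalar with a convex Lipschitz cost. We prove that some policy reading only $k$ covariates is within $\varepsilon$ of the best of all policies, where $k$ does not depend on $s$. Nothing is assumed about how the uncertain parameter depends on the covariates. The result holds for every finite Wasserstein order, and for order $\infty$ with an arbitrarily small loss in radius. If the parameter takes finitely many values, best-subset DRO finds such a policy from $O(\log s)$ samples. For suitable product reference laws, including the uniform law on a cube, the decision set and the bounded cost can be arbitrary. The main tool is a junta theorem without independence: under any 1-strongly log-concave law, an $\ell_q$-Lipschitz function is close to a function of boundedly many coordinates with the same Lipschitz constant. At fixed accuracy and radius $\rho$, our $k$ is $\exp(\tilde O(\rho^{-2}))$, and $\exp(\Omega(\rho^{-2}))$ is necessary. Both the feature bound and the sample bound fail for every $q\le 2$.

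## 1. Introduction

In contextual optimization, a decision maker observes covariates $X\in\mathbb R^s$ and chooses a decision $z$. The cost $c(z;Y)$ also depends on a parameter $Y$ that is revealed later. The end-to-end approach searches directly for a policy $f$ that solves
$$\inf_f\ \mathbb E_Q[c(f(X);Y)],\tag{1}$$
where $Q$ is the joint law of $(X,Y)$. To guard against errors and shifts in the covariates, the DRO approach replaces (1) by
$$\inf_f\ \sup_{P\in\mathcal P}\ \mathbb E_P[c(f(X);Y)],\tag{2}$$
where $\mathcal P$ is a Wasserstein ball around $Q$.

Li, Liu and Zhang (2024) approach (2) by data augmentation and stochastic gradient descent, with a parametric policy and a Euclidean transport cost on the covariates. They are concerned with small samples in high dimension. Their newsvendor experiments use at most 500 observations of 100 or 1000 covariates, and the nonparametric benchmarks perform poorly there. They close by asking for a way to combine robust decision making with feature selection.

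Doing so raises two difficulties. The first is approximation. Restricting the form of the policy, or the covariates it reads, may lose much of the value of the data, and the usual remedy is to assume that the truth is linear or sparse. The second is estimation. In general, a ball of fixed radius around the empirical distribution needs exponentially many observations in $s$ to reach the true distribution.

We show that robustness can remove both difficulties, provided that the transport cost is an $\ell_q$ norm with $q>2$. Our contributions are as follows.

- We prove a junta theorem for dependent coordinates. For $q>2$ and any 1-strongly log-concave law, a function that is 1-Lipschitz in $\ell_q$ is within $\delta$ in $L^2$ of a 1-Lipschitz function of $\exp(\tilde O(\delta^{-2}))$ coordinates (Theorem 1).

- We deduce that (2), taken over all policies, has a near-optimal solution whose number of features is independent of $s$ (Theorem 2). The covariates need a bounded density relative to a reference law. That law may be any 1-strongly log-concave law if the decision is scalar with a convex Lipschitz cost. For general bounded costs it must be a product of 1-Lipschitz images of a standard Gaussian. Wasserstein order $\infty$ requires a small loss in radius.

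- Under the same conditions, with finitely many parameter values, best-subset DRO learns such a policy from $O(\log s)$ samples without knowing the reference law (Theorem 3). The constants are large, and the method enumerates subsets.

- We show where these results stop (Theorem 4). The Euclidean cost is the exact threshold: for $q\le2$, both $\Omega(s)$ features and $\Omega(s)$ samples can be necessary. The order $\log s$ is optimal, and strong log-concavity cannot be weakened to log-concavity with identity covariance.

Section 2 reviews related work, and Section 3 gives the model and the algorithm. Section 4 states the guarantees. Section 5 tests their limits on newsvendor instances, and Section 6 concludes. All proofs are in the Appendix.

## 2. Literature Review

Sadana et al. (2025) survey contextual optimization. Ban and Rudin (2019) studied linear decision rules for the newsvendor, and Serrano et al. (2024) selected features for such rules by bilevel optimization. Mohajerin Esfahani and Kuhn (2018) and Gao and Kleywegt (2023) developed the duality theory of Wasserstein DRO. Fournier and Guillin (2015) gave the dimension-dependent rates commonly used to set its radius. Zhang, Yang and Gao (2024) solved the robust newsvendor over all policies for an empirical nominal law, through Lipschitz regularization.

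For linear models, a link between robustness and sparsity is well known. An $\ell_\infty$ transport cost produces an $\ell_1$ penalty (Blanchet, Kang and Murthy 2019). Tsipras et al. (2019) showed in a Gaussian example that robust classifiers must discard weakly predictive features. In nonparametric statistics, Comminges and Dalalyan (2012) obtain logarithmic dependence on the dimension by assuming a sparse regression function. Niles-Weed and Rigollet (2022) estimate Wasserstein distances by assuming that the two laws differ in a few directions.

Recent work removes such structural assumptions in Euclidean geometry. Bizeul and Klartag (2025) showed that Lipschitz regression under Gaussian covariates has polynomial sample complexity in the dimension at fixed accuracy. Lange, Marcussen and Vasilyan (2026a,b) learn robust classifiers and Lipschitz functions under Gaussian covariates, the latter by controlling the excess of the gradient norm. In Euclidean geometry no bounded set of features suffices, as Section 5 confirms.

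Our main tool descends from the junta theorem of Friedgut (1998). The closest result is due to Austin (2016), who proved that $\ell_\infty$-Lipschitz functions on compact, connected and locally connected product spaces are close to functions of few coordinates. Bouyrie (2017) extended the argument to other semigroups. For product laws, Theorem 1 is essentially a variant of these results. Their proofs use commutation between a semigroup and the coordinate derivatives (see Cordero-Erausquin and Ledoux 2012), which general log-concave laws lack.

We use Bochner's identity instead. Barthe and Klartag (2020) use its linear form to control variances coordinate by coordinate, and Ohta and Sturm (2014) proved it for nonlinear Laplacians. Ferreira Pinto (2024) used a nonlinear heat flow to bound the distance to monotone functions on the cube, a result in the same spirit as our Lemma 1.

To our knowledge, two things are new here. First, the junta theorem holds for dependent coordinates and keeps the Lipschitz constant. Conditional expectation does not keep it under dependence, and a larger constant would change the robust cost. Second, sparsity of a near-optimal robust policy is proved, against all policies and for every conditional law of $Y$.

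## 3. Best-Subset Framework for DRO

Section 3.1 specifies the robust model and our assumptions. Section 3.2 states the algorithm.

### 3.1. Preliminary on the Wasserstein Robust Formulation

A policy is a Borel map, possibly randomized, from $\mathbb R^s$ to a Borel decision set $\mathcal Z$ in a Euclidean space. For a randomized policy, $c(f(x);y)$ denotes the expected cost. A *$J$-policy* depends only on $x_J=(x_i)_{i\in J}$. As in Li, Liu and Zhang (2024), mass moves only in the feature space.

**Definition 1 (Robust cost).** Fix an order $p\in[1,\infty]$ and a norm index $q\in[1,\infty]$. The robust cost of $f$ at radius $\rho$ is
$$C_Q(f;\rho)=\sup\Big\{\mathbb E[c(f(X');Y)]:\ (X,Y)\sim Q,\ \big\|\,\|X'-X\|_q\big\|_{L^p}\le\rho\Big\},$$
where the supremum is over joint laws of $(X,Y,X')$. Let $V(\rho)$ be the infimum of $C_Q(f;\rho)$ over all policies. Let $V_k(\rho)$ be the infimum over all $J$-policies with $|J|\le k$.

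The case $p=q=\infty$ is the standard $\ell_\infty$ model of adversarial robustness. Confining $X'$ to a box that contains the support of $X$ changes neither $V$ nor $V_k$, because a policy can first clip its input to the box.

**Assumption 1.** The cost is Borel with values in $[0,1]$, and $Y$ takes at most $M$ values.

If $c$ is 1-Lipschitz in $y\in[0,1]$, rounding $Y$ to $\lceil1/\varepsilon\rceil$ values changes every robust cost by at most $\varepsilon$.

A law $\mu$ is *1-strongly log-concave* if it has a density $e^{-\Psi}$ on an affine subspace, where $\Psi(x)-\|x\|_2^2/2$ is convex and may take the value $+\infty$. Examples are all Gaussian laws with covariance $\Sigma\preceq I$ and their restrictions to convex sets. Other scales are handled by rescaling $X$ and $\rho$ together.

**Assumption 2.** The law of $X$ satisfies $Q_X\le B\mu$ for a constant $B\ge1$ and a probability law $\mu$. One of the following holds.

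(a) *Dependent reference.* The law $\mu$ is 1-strongly log-concave, $\mathcal Z=[0,1]$, and $c$ is convex and 1-Lipschitz in $z$.

(b) *Product reference.* The law $\mu$ is a product of laws on $\mathbb R$, each the image of $N(0,1)$ under a 1-Lipschitz map.

Case (a) covers the newsvendor. It also covers binary classification, with $z$ the probability of predicting 1. Case (b) covers every density bounded by $B$ on $[0,1]^s$, and allows vector or combinatorial decisions. Neither case restricts the law of $Y$ given $X$.

### 3.2. Best-Subset DRO Algorithm

Let $Q_N$ be the empirical law of $N$ independent samples from $Q$.

> **Algorithm 1: Best-subset DRO**
>
> **Data:** the sample, radius $\rho$, slack $\delta$, tolerance $\varepsilon$, size $k$.
> **Result:** a policy $\hat f$.
>
> 1. For each $J\subseteq\{1,\dots,s\}$ of size $\min(k,s)$, find a $J$-policy $f_J$ that minimizes $C_{Q_N}(\cdot\,;\rho+\delta)$ to within $\varepsilon$.
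> 2. Return the $f_J$ with the smallest value of $C_{Q_N}(f_J;\rho+\delta)$.

Each subproblem is an empirical DRO problem in at most $k$ covariates. For the newsvendor with $p=1$ it is a linear program (Section 4.4). The algorithm does not use $\mu$.

## 4. Performance Guarantee

The gap between the returned policy and the best of all policies splits into two parts:
$$C_Q(\hat f;\rho)-V(\rho)=\underbrace{V_k(\rho)-V(\rho)}_{\text{selection}}+\underbrace{C_Q(\hat f;\rho)-V_k(\rho)}_{\text{estimation}}.$$
Sections 4.1 and 4.2 bound the first part, and Section 4.3 bounds the second. Section 4.4 specializes to the newsvendor.

### 4.1. The Gap between Lipschitz Functions and Functions of Few Features

Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, using the Euclidean norm for vector fields. For $q\in(2,\infty]$ and $\delta\in(0,1]$, put
$$m=\lceil\log_2(8/\delta)\rceil,\qquad k_q(\delta)=\Big\lceil m\,(32/\delta)^{2q/(q-2)}\exp\big(4096\,m^2/\delta^2\big)\Big\rceil,\tag{3}$$
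where $2q/(q-2)$ is read as $2$ for $q=\infty$.

**Theorem 1 (Junta Theorem without Independence).** *Let $\mu$ be 1-strongly log-concave on $\mathbb R^s$, let $q\in(2,\infty]$, and let $\delta\in(0,1]$. Suppose $\varphi:\mathbb R^s\to\mathbb R$ is 1-Lipschitz in $\ell_q$. Then there are a set $J$ with $|J|\le k_q(\delta)$ and a function $F$ of $x_J$, also 1-Lipschitz in $\ell_q$, such that*
$$\|\varphi-F\|_\mu\le\delta .$$

The proof rests on a lemma that smooths a function while forcing its gradient into a prescribed convex set.

**Lemma 1 (Smoothing under a Gradient Constraint).** *Let $\mu=e^{-\Psi}dx$ be a probability law on $\mathbb R^s$ with $\Psi$ smooth and $\nabla^2\Psi\succeq I$. Let $K\subset\mathbb R^s$ be compact and convex, $\varphi$ Lipschitz, $g:\mathbb R^s\to K$ measurable, and $a_1,\dots,a_s>0$. Put*
$$\Delta=\|\nabla\varphi-g\|_\mu+\Big(\sum_i a_i\|g_i\|_\mu^2\Big)^{1/2}.$$
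*Then there is a Lipschitz function $u\in H^2_{\rm loc}$ with $\nabla u\in K$ almost everywhere and*
$$\|u-\varphi\|_\mu\le\Delta,\qquad\sum_{i,l}a_ia_l\|\partial_i\partial_l u\|_\mu^2\le\Delta^2.$$

Letting $a_i\to0$ gives
$$\inf_{u:\,\nabla u\in K}\|u-\varphi\|_\mu\le\|\operatorname{dist}(\nabla\varphi,K)\|_\mu,\tag{4}$$
where the distance is Euclidean. For $K=\{0\}$ this is the Poincaré inequality.

The lemma is used in two ways. First, the Hessian bound and the logarithmic Sobolev inequality show that the partial derivatives of $u$ carry little energy on rare events. Only boundedly many of them can be large on events that are not rare. Since $q>2$, the small ones also carry little energy. The gradient therefore lies close to a coordinate subspace of bounded dimension. Second, the lemma moves it into that subspace without raising the Lipschitz constant.

**Corollary 1 (Wasserstein Distance from Small Marginals).** *In the setting of Theorem 1, let $\nu,\nu'\le B\mu$ be probability laws with marginals $\nu_J,\nu'_J$. Their order-one Wasserstein distance with $\ell_q$ cost satisfies*
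$$0\le W_1(\nu,\nu')-\max_{|J|\le k_q(\delta)}W_1(\nu_J,\nu'_J)\le2\sqrt B\,\delta.$$

### 4.2. The Gap between Sparse Policies and the DRO Model

An optimal policy need not be continuous. We therefore apply Theorem 1 to distance functions of its level sets.

**Theorem 2 (Feature Selection).** *Let Assumptions 1 and 2 hold, and let $q\in(2,\infty]$ and $\delta,\varepsilon\in(0,1]$. Put*
$$k=\lfloor M/\varepsilon\rfloor\;k_q\Big(\delta\sqrt{\varepsilon^3/(2BM)}\Big).\tag{5}$$
*Then for every dimension $s$, order $p\in[1,\infty]$ and radius $\rho\ge0$,*
$$V_k(\rho)\le V(\rho+\delta)+3\varepsilon.$$
*If $p<\infty$ and $\delta\le\rho\varepsilon/p$, then $V_k(\rho)\le V(\rho)+4\varepsilon$. In case (a), $Y$ may take infinitely many values, and (5) may be used with $M=1$.*

For fixed $q,B,M,\varepsilon$ and finite $p$, the number of features is $\exp(O(\rho^{-2}\log^2(1/\rho)))$ as $\rho\to0$.

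Robustness is essential here. Take $X\sim N(0,I)$, $Y=\mathbf 1\{\prod_iX_i>0\}$ and $c=|z-y|$. Then $V(0)=0$, while $V_k(0)=1/2$ for every $k<s$.

### 4.3. Special Case 1: Learning from the Empirical Distribution

**Theorem 3 (Finite Sample Guarantee).** *Let Assumptions 1 and 2 hold, let $q\in(2,\infty]$ and $\delta,\varepsilon,\alpha\in(0,1]$, and take $k$ from (5). Suppose*
$$N\ge\frac{k\log s+\log(1/\alpha)+n_0}{\varepsilon^2},\qquad n_0=1+M\Big\lceil\frac{2k}{\delta}\sqrt{Bk/\varepsilon}\Big\rceil^k.$$
*Then, with probability at least $1-\alpha$, the output of Algorithm 1 satisfies*
$$C_Q(\hat f;\rho)\ \le\ C_{Q_N}(\hat f;\rho+\delta)+2\varepsilon\ \le\ V(\rho+3\delta)+8\varepsilon.$$
*If $p<\infty$ and $\delta\le\rho\varepsilon/(3p)$, the right side is at most $V(\rho)+9\varepsilon$.*

The first inequality makes the training objective an out-of-sample certificate. The second compares it with the best policy on all $s$ covariates. The term $n_0$ is doubly exponential in $1/\delta$ but does not depend on $s$.

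### 4.4. Special Case 2: Newsvendor Problems

Let $z,y\in[0,1]$ and $c(z;y)=C_b(y-z)^++C_h(z-y)^+$, with $C_b,C_h\in(0,1]$. Put $\bar C=\max(C_b,C_h)$. Demand may be continuous.

**Corollary 2 (Sparse Robust Orders).** *Let $p=1$ and $\rho>0$. For every $Q$,*
$$V(\rho)=\inf_{g:\mathbb R^s\to[0,1]}\ \mathbb E_Q[c(g(X);Y)]+\rho\,\bar C\operatorname{Lip}_q(g).\tag{6}$$
*Suppose also that $q>2$, that $Q_X\le B\mu$ with $\mu$ 1-strongly log-concave, and that $0<\varepsilon\le1/\rho$. Then $V_k(\rho)\le V(\rho)+\varepsilon$ for $k=k_q(\rho\varepsilon/\sqrt B)$.*

Identity (6) is the feature-only version of the reformulation of Zhang, Yang and Gao (2024). By (6) and Lipschitz extension, Step 1 of Algorithm 1 is the linear program
$$\min_{z\in[0,1]^N,\ \lambda\ge0}\ \frac1N\sum_{n}c(z_n;Y_n)+(\rho+\delta)\bar C\lambda\quad\text{s.t.}\quad z_n-z_{n'}\le\lambda\|(X_n-X_{n'})_J\|_q\ \ \forall n,n'.$$

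## 5. Limits of the Guarantees on Newsvendor Instances

We examine the assumptions on explicit instances rather than by simulation. All of them have $c(z;y)=|z-y|$, decisions in $[0,1]$ and demand in $\{0,1\}$.

**Theorem 4 (Lower Bounds).** *Let $p\in[1,\infty]$ and $\rho>0$. In (i)–(iii), $X\sim N(0,I_s)$.*

*(i) Let $q\le2$. Some instance has $V(\rho)\le\sqrt\rho$ and $V_k(\rho)\ge\frac12-\frac12\sqrt{k/s}$ for all $k$. For every learner using $N$ samples, some instance has $V(\rho)\le\sqrt\rho$ and $\mathbb E\,C_Q(\hat f;\rho)\ge\frac12-\frac12\sqrt{N/s}$.*

*(ii) For every $q$ and every learner using $N$ samples, some instance has $V(\rho)\le\sqrt\rho$ and $\mathbb E\,C_Q(\hat f;\rho)\ge\frac12-\frac12\sqrt{2^N/s}$.*

*(iii) For every $q$, some instance has $V(\rho)^2\le\rho(1+\sqrt{2\log s})$ and $V_k(\rho)\ge\frac12-k/s$ for all $k$.*

*(iv) Let the coordinates of $X$ be independent standard exponentials. For every $q$, some instance has $V(\rho)\le\sqrt\rho$ and $V_k(\rho)\ge\frac12-k/s$ for all $k$.*

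Consider Gaussian covariates, a finite order $p$, and a small fixed radius and accuracy. By Theorem 3 and parts (i)–(ii), the sample complexity is $\Theta(\log s)$ for every $q>2$ and $\Omega(s)$ for every $q\le2$.

In part (iii), take $\rho\le1/32$ and $s=\lfloor\exp(1/(2048\rho^2))\rfloor$. Then $V(\rho)\le1/4$, and accuracy $1/8$ needs at least $s/8$ features. The dependence of $\log k$ on $\rho$ in Theorem 2 is thus optimal up to logarithmic factors.

The law in part (iv) is log-concave with identity covariance. These two properties alone therefore do not give feature selection.

## 6. Conclusions

Under Assumptions 1 and 2, an $\ell_q$ transport cost with $q>2$ makes the robust contextual problem nearly sparse, whatever the relation between covariates and parameters. Boundedly many features then suffice, and they can be learned from logarithmically many samples. With the Euclidean cost neither statement holds.

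Three questions remain open. The first is whether Theorem 2 holds for vector decisions under every strongly log-concave reference, since our proof of case (a) uses the ordering of the decisions. The second is whether the enumeration of subsets can be replaced by a much faster search. The third is whether the term $n_0$ in Theorem 3 can be made singly exponential.

## Appendix A. Proof of Section 4.1

### A.1. Proof of Lemma 1

**Step 1: A penalized problem.** For $n\ge1$, let $h_n$ be the convolution of $n\operatorname{dist}(\cdot,K)^2$ with a smooth, even probability density supported in the ball of radius $1/n$. The function $h_n$ is smooth and convex, with bounded Hessian. It is at most $1/n$ on $K$, and Jensen's inequality gives $h_n\ge n\operatorname{dist}(\cdot,K)^2$. Put
$$H(\xi)=h_n(\xi)+\tfrac12\sum_ia_i\xi_i^2.$$

Let $H^1(\mu)$ consist of the functions in $H^1_{\rm loc}$ that lie in $L^2(\mu)$ together with their gradients. On this space the functional
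$$u\mapsto\int\big[\tfrac12(u-\varphi)^2+H(\nabla u)\big]\,d\mu$$
is continuous and strongly convex, so it has a minimizer $u=u_n$. Set $w=u-\varphi$ and $v=\nabla H(\nabla u)$. Both lie in $L^2(\mu)$, and
$$\int\big(w\psi+\langle v,\nabla\psi\rangle\big)\,d\mu=0\qquad\text{for all }\psi\in H^1(\mu).\tag{7}$$
Thus $w=\operatorname{div}_\mu v$, where $\operatorname{div}_\mu v=\operatorname{div}v-\langle\nabla\Psi,v\rangle$. In particular $\operatorname{div}(\nabla H(\nabla u))\in L^2_{\rm loc}$.

When $H$ is smooth and uniformly convex with bounded Hessian, an $H^1_{\rm loc}$ function with this property belongs to $H^2_{\rm loc}$ (Evans 2010, §8.3.1, Theorem 1). Hence $v\in H^1_{\rm loc}$, and its Jacobian is $Dv=AS$, where
$$A=\nabla^2H(\nabla u)\succeq A_0:=\operatorname{diag}(a_i),\qquad S=\nabla^2u.$$
Since $SAS$ and $SA_0S$ are positive semidefinite,
$$\operatorname{tr}\big((Dv)^2\big)=\operatorname{tr}(A\,SAS)\ge\operatorname{tr}(A_0\,SAS)=\operatorname{tr}(A\,SA_0S)\ge\operatorname{tr}(A_0SA_0S)=\sum_{i,l}a_ia_lS_{il}^2.\tag{8}$$

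**Step 2: Bochner's identity.** For a smooth, compactly supported vector field $\zeta$, two integrations by parts give
$$\int(\operatorname{div}_\mu\zeta)^2d\mu=\int\Big[\operatorname{tr}\big((D\zeta)^2\big)+\langle\nabla^2\Psi\,\zeta,\zeta\rangle\Big]d\mu.\tag{9}$$
By density, (9) also holds for compactly supported $H^1$ fields.

Take $\zeta=\chi v$. Here $0\le\chi\le1$ is a smooth, compactly supported cutoff that equals 1 on the ball of radius $R$, with first and second derivatives $O(1/R)$. Then
$$\operatorname{div}_\mu\zeta=\chi w+\langle\nabla\chi,v\rangle\to w\quad\text{in }L^2(\mu)\text{ as }R\to\infty,$$
and
$$\operatorname{tr}\big((D\zeta)^2\big)=\chi^2\operatorname{tr}\big((Dv)^2\big)+\langle\nabla(\chi^2),Dv\,v\rangle+\langle\nabla\chi,v\rangle^2.$$
Applying (7) with $\psi=\langle\nabla(\chi^2),v\rangle$ shows that the middle term has integral
$$-\int w\,\langle\nabla(\chi^2),v\rangle\,d\mu-\int\langle\nabla^2(\chi^2)\,v,v\rangle\,d\mu,$$
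which tends to zero. Now (8), (9), the bound $\nabla^2\Psi\succeq I$ and Fatou's lemma yield
$$\|v\|_\mu^2+\sum_{i,l}a_ia_l\|\partial_i\partial_lu\|_\mu^2\le\|w\|_\mu^2.\tag{10}$$

**Step 3: The distance to $\varphi$.** Let $\eta=\|\nabla\varphi-g\|_\mu$ and $\beta^2=\sum_ia_i\|g_i\|_\mu^2$. Taking $\psi=w$ in (7) gives
$$\|w\|_\mu^2=\int\langle v,\nabla\varphi-g\rangle\,d\mu+\int\langle\nabla H(\nabla u),g-\nabla u\rangle\,d\mu.$$
By (10), the first integral is at most $\eta\|w\|_\mu$. By convexity, the second is at most $\int[H(g)-H(\nabla u)]\,d\mu$. Therefore
$$\|w\|_\mu^2+n\|\operatorname{dist}(\nabla u,K)\|_\mu^2\le\eta\|w\|_\mu+\beta^2/2+1/n.$$
It follows that $\|u_n-\varphi\|_\mu\le\Delta+n^{-1/2}$ and $\|\operatorname{dist}(\nabla u_n,K)\|_\mu\to0$.

**Step 4: The limit.** By Step 3, (10) and the compactness of $K$, the functions $u_n$ and their first and second derivatives are bounded in $L^2(\mu)$. Pass to a subsequence along which they all converge weakly, and call the limit $u$.

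Continuous convex functionals are weakly lower semicontinuous. Hence $u$ satisfies both stated bounds, and $\operatorname{dist}(\nabla u,K)=0$ almost everywhere. Its gradient is bounded, so it has a Lipschitz representative. ∎

### A.2. Proof of Theorem 1

**Step 1: Reduction to smooth laws.** Let $X\sim\mu$ and let $G\sim N(0,I)$ be independent of $X$. The law $\mu_t$ of $(X+\sqrt t\,G)/\sqrt{1+t}$ has a smooth positive density. It is 1-strongly log-concave, because the variance parameters of strongly log-concave laws add under convolution (Saumard and Wellner 2014).

For any admissible $F$, the function $\varphi-F$ is 2-Lipschitz in $\ell_2$. So
$$\|\varphi-F\|_\mu\le\|\varphi-F\|_{\mu_t}+2W_2(\mu,\mu_t),$$
where the Euclidean distance $W_2(\mu,\mu_t)$ tends to zero with $t$. It is therefore enough to obtain error $\delta/2$ for laws $\mu$ as in Lemma 1.

Such laws satisfy $\operatorname{Ent}_\mu(h^2)\le2\|\nabla h\|_\mu^2$ for $h\in H^1(\mu)$ (Bakry, Gentil and Ledoux 2014, Corollary 5.7.2). Jensen's inequality gives $\operatorname{Ent}_\mu(h^2)\ge\|h\|_\mu^2\log(1/\mu(h\ne0))$. Hence
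$$\mu(h\neq0)\le e^{-L}\quad\Longrightarrow\quad\|h\|_\mu^2\le\frac2L\|\nabla h\|_\mu^2.\tag{11}$$

**Step 2: Halving the gradient outside $J$.** Let $r\in[1,2)$ be the exponent conjugate to $q$, and let $K$ be the unit ball of $\ell_r$. A Lipschitz function is 1-Lipschitz in $\ell_q$ exactly when its gradient lies in $K$ almost everywhere. Also, $K$ is contained in the Euclidean unit ball. With $m$ from (3), define $\theta$, $L$ and $\tau$ by
$$\theta=\frac{\delta}{8m},\qquad L=\frac{64}{\theta^2},\qquad\tau^{2-r}=4^{-m-1}.$$

We construct Lipschitz functions $u_j$ and sets $J_j$, for $0\le j\le m$, such that
$$\nabla u_j\in K\ \text{a.e.},\qquad\sum_{i\notin J_j}\|\partial_iu_j\|_\mu^2\le4^{-j}.\tag{12}$$
Start with $u_0=\varphi$ and $J_0=\emptyset$.

Suppose (12) holds for some $j<m$. Apply Lemma 1 to $u_j$ with $g=\nabla u_j$, taking $a_i=\theta^2$ for $i\in J_j$ and $a_i=4^j\theta^2$ otherwise. Then $\Delta^2\le2\theta^2$. Since every $a_l\ge\theta^2$, the resulting function $u_{j+1}$ satisfies
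$$\|u_{j+1}-u_j\|_\mu\le\sqrt2\,\theta,\qquad\sum_{i\notin J_j}\|\nabla\partial_iu_{j+1}\|_\mu^2\le\frac{2\cdot4^{-j}}{\theta^2}.\tag{13}$$

Let $E_i=\{|\partial_iu_{j+1}|>\tau\}$. Because $\nabla u_{j+1}\in K$, we have $\sum_i\mu(E_i)\le\tau^{-r}$. Put
$$J_{j+1}=J_j\cup\{i:\mu(E_i)>e^{-L}\}.$$
This adds at most $\tau^{-r}e^L$ indices.

For $i\notin J_{j+1}$, write $|\partial_iu_{j+1}|=b_i+h_i$, where $b_i=\min(|\partial_iu_{j+1}|,\tau)$. Pointwise,
$$\sum_ib_i^2\le\tau^{2-r}\|\nabla u_{j+1}\|_r^r\le4^{-m-1}\le4^{-j-2}.$$
Each $h_i$ vanishes outside $E_i$, and $\|\nabla h_i\|_\mu\le\|\nabla\partial_iu_{j+1}\|_\mu$. By (11) and (13),
$$\sum_{i\notin J_{j+1}}\|h_i\|_\mu^2\le\frac{4^{1-j}}{L\theta^2}=4^{-j-2}.$$
The triangle inequality now gives (12) for $j+1$.

**Step 3: Removing the remaining coordinates.** Let $J=J_m$. Apply Lemma 1 to $u_m$ with the convex set $\{\xi\in K:\xi_i=0\text{ for }i\notin J\}$. Let $g$ be $\nabla u_m$ with its coordinates outside $J$ set to zero, and take all $a_i=(\delta/8)^2$. Then $\Delta\le2^{-m}+\delta/8\le\delta/4$.

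The resulting function $F$ is 1-Lipschitz in $\ell_q$ and depends only on $x_J$. By (13),
$$\|\varphi-F\|_\mu\le\sqrt2\,\theta m+\delta/4<\delta/2.$$

Finally, $r/(2-r)=q/(q-2)$ and $2^{m+1}\le32/\delta$, so $\tau^{-r}\le(32/\delta)^{2q/(q-2)}$. Since $L=4096m^2/\delta^2$, we get $|J|\le m\tau^{-r}e^L\le k_q(\delta)$. ∎

### A.3. Proof of Corollary 1

Projections do not increase $W_1$, which gives the lower bound. For the upper bound, let $\varphi$ be 1-Lipschitz and take $F$ and $J$ from Theorem 1. By the Cauchy–Schwarz inequality, $\int|\varphi-F|\,d\nu\le\sqrt B\,\delta$, and likewise for $\nu'$. Hence
$$\int\varphi\,d(\nu-\nu')\le W_1(\nu_J,\nu'_J)+2\sqrt B\,\delta.$$
Kantorovich–Rubinstein duality completes the proof. ∎

## Appendix B. Proof of Section 4.2

We prove Theorem 2. All distances in this appendix are in $\ell_q$. Put $\delta_0=\delta\sqrt{\varepsilon^3/(2BM)}$ and fix any policy $f$.

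We construct a $J$-policy $f'$ with $|J|\le k$, a Borel set $\mathcal G$ with $\mu(\mathcal G^c)\le\varepsilon/B$, and a countable set $\mathcal S$. They will have the following property: for all $x\in\mathcal G$, all $x'$ and all $y$, some $x''\in\mathcal S\cup\{x\}$ satisfies
$$\|x''-x\|_q\le\|x'-x\|_q+\delta,\qquad c(f'(x');y)\le c(f(x'');y)+2\varepsilon.\tag{14}$$

### B.1. Construction in Case (a)

Replacing a randomized decision by its mean does not increase the cost, so assume that $f$ is deterministic. For $0\le j\le\lfloor1/\varepsilon\rfloor+1$, let $A_j=\{f\ge j\varepsilon\}$. Put $F_j\equiv+\infty$ if $A_j=\mathbb R^s$, and $F_j\equiv-\infty$ if $A_j=\emptyset$.

At most $\lfloor1/\varepsilon\rfloor$ indices remain. For each of them, define the signed distance
$$D_j(x)=\operatorname{dist}(x,A_j^c)-\operatorname{dist}(x,A_j).$$
It is 1-Lipschitz, because any segment from $A_j$ to $A_j^c$ meets their common boundary. Theorem 1 gives a 1-Lipschitz $F_j$ that depends on at most $k_q(\delta_0)$ coordinates and satisfies $\|F_j-D_j\|_\mu\le\delta_0$.

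Let $J$ be the union of these coordinate sets, and define
$$f'(x)=\varepsilon\max\{j:F_j(x)\ge0\}\in[0,1].$$
Let $\mathcal G$ be the set on which $|F_j-D_j|<\delta$ for all the remaining indices. By Chebyshev's inequality, $\mu(\mathcal G^c)\le\delta_0^2/(\varepsilon\delta^2)\le\varepsilon/B$. Let $\mathcal S$ contain a countable dense subset of each $A_j$ and each $A_j^c$.

Take $x\in\mathcal G$. Let $d=\|x'-x\|_q$ and $f'(x')=j\varepsilon$. Then $F_j(x')\ge0>F_{j+1}(x')$, so $F_j(x)\ge-d$ and $F_{j+1}(x)<d$. It follows that
$$\operatorname{dist}(x,A_j)<d+\delta,\qquad\operatorname{dist}(x,A_{j+1}^c)<d+\delta.$$
When $F_j$ or $F_{j+1}$ is infinite, the corresponding distance is zero.

So there are points $x^+,x^-\in\mathcal S$ within $d+\delta$ of $x$ such that $f(x^+)\ge j\varepsilon$ and $f(x^-)<(j+1)\varepsilon$. If $f(x^-)\ge j\varepsilon$, the Lipschitz property of $c$ gives (14) with $x''=x^-$. Otherwise $j\varepsilon$ lies between $f(x^-)$ and $f(x^+)$, and convexity gives (14) for one of the two points.

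This argument does not use the number of values of $Y$, and it is valid with $M=1$.

### B.2. Construction in Case (b)

For each value $y$ and each level $a\in\{\varepsilon,2\varepsilon,\dots\}\cap(0,1]$, let $A_{y,a}=\{x:c(f(x);y)\ge a\}$. If this set is nonempty, let $D_{y,a}=\operatorname{dist}(\cdot,A_{y,a})$. Let $\mathcal S$ contain a countable dense subset of each $A_{y,a}$.

Represent $X\sim\mu$ as $X_i=T_i(G_i)$, with $G\sim N(0,I)$ and each $T_i$ 1-Lipschitz. Each $D=D_{y,a}$ is then a 1-Lipschitz function of $G$ in $\ell_q$. Apply Theorem 1 to each of them with accuracy $\delta_0$, and let $J$ be the union of the coordinate sets. Then $|J|\le k$, and $\mathbb E\operatorname{Var}(D(X)\mid G_J)\le\delta_0^2$ for each $D$. For an independent copy $\tilde X$ of $X$, the product structure gives
$$\mathbb E\big(D(X_J,\tilde X_{J^c})-D(X)\big)^2\le2\delta_0^2.$$

Let $\mathcal G$ consist of the points $x$ such that
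$$\mathbb P\big(|D(x_J,\tilde X_{J^c})-D(x)|\ge\delta\big)<\varepsilon\qquad\text{for every }D.$$
The inequalities of Chebyshev and Markov, with a union bound, give
$$\mu(\mathcal G^c)\le\frac M\varepsilon\cdot\frac{2\delta_0^2}{\varepsilon\delta^2}=\frac\varepsilon B.$$
Let $f'$ be the randomized $J$-policy that draws $\tilde X$ and then plays $f(x_J,\tilde X_{J^c})$.

Take $x\in\mathcal G$. If $c(f'(x');y)<2\varepsilon$, then $x''=x$ satisfies (14). Otherwise choose the level $a$ with
$$a+\varepsilon\le c(f'(x');y)<a+2\varepsilon.$$
Since $c\le1$, the point $(x'_J,\tilde X_{J^c})$ lies in $A_{y,a}$ with probability at least $\varepsilon$. On that event, $D_{y,a}(x_J,\tilde X_{J^c})\le\|x'-x\|_q$. The definition of $\mathcal G$ then forces $D_{y,a}(x)<\|x'-x\|_q+\delta$. So some point of $\mathcal S\cap A_{y,a}$ satisfies (14).

### B.3. Completion of the Proof

Let $(X,Y,X')$ be feasible at radius $\rho$. If $X\in\mathcal G$, let $X''$ be the first point satisfying (14) in a fixed enumeration of $\{X\}\cup\mathcal S$. Otherwise let $X''=X$. This choice is measurable, and by Minkowski's inequality it is feasible at radius $\rho+\delta$.

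Since $Q_X(\mathcal G^c)\le\varepsilon$, we obtain $C_Q(f';\rho)\le C_Q(f;\rho+\delta)+3\varepsilon$. Taking the infimum over $f$ proves the first claim.

Now let $p<\infty$ and $\rho>0$. A perturbation that is feasible at radius $\rho+t$ becomes feasible at radius $\rho$ if it is applied only with probability $(\rho/(\rho+t))^p\ge1-pt/\rho$. Costs lie in $[0,1]$, so
$$V(\rho+t)\le V(\rho)+pt/\rho.\tag{15}$$
This proves the second claim. ∎

## Appendix C. Proof of Section 4.3

We prove Theorem 3. In both cases of Assumption 2, every coordinate has variance at most 1 under $\mu$. Put $R=\sqrt{Bk/\varepsilon}$, and fix $J$ of size $\min(k,s)$. Consider the cube of half-width $R$ centered at the $\mu$-mean of $X_J$. By Chebyshev's inequality, $X_J$ falls outside it with $Q$-probability at most $\varepsilon$.

Cut this cube into subcubes of side at most $\delta/k$, each of $\ell_q$ diameter at most $\delta$. Pair each subcube with each value of $Y$, and add one cell for the exterior. This gives at most $n_0$ cells.

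Let $\Delta_J$ be the total variation distance between the cell probabilities under $Q$ and under $Q_N$. Then $\mathbb E\Delta_J\le\frac12\sqrt{n_0/N}$, and changing one sample changes $\Delta_J$ by at most $1/N$. Apply the bounded differences inequality and a union bound over at most $s^k$ sets. With probability at least $1-\alpha$,
$$\max_J\Delta_J\le\frac12\sqrt{\frac{n_0}N}+\sqrt{\frac{k\log s+\log(1/\alpha)}{2N}}\le\varepsilon.$$

On this event, each $J$ admits a coupling of $(X,Y)\sim Q$ and $(\hat X,\hat Y)\sim Q_N$ such that $Y=\hat Y$ and $\|X_J-\hat X_J\|_q\le\delta$ with probability at least $1-2\varepsilon$. Glue any perturbation $X'$ of $X$ to this coupling. Set $\hat X'=(X'_J,\hat X_{J^c})$ when the coupling succeeds, and $\hat X'=\hat X$ otherwise. Then $\|\hat X'-\hat X\|_q\le\|X'-X\|_q+\delta$.

The same construction works with the two laws exchanged. So for every $J$-policy $f$ and every $t\ge0$,
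$$C_Q(f;t)\le C_{Q_N}(f;t+\delta)+2\varepsilon,\qquad C_{Q_N}(f;t)\le C_Q(f;t+\delta)+2\varepsilon.$$

The first inequality is the certificate. The second, together with the $\varepsilon$-optimality of $\hat f$ and Theorem 2, gives
$$C_{Q_N}(\hat f;\rho+\delta)\le V_k(\rho+2\delta)+3\varepsilon\le V(\rho+3\delta)+6\varepsilon.$$
The claim for finite $p$ follows from (15). ∎

## Appendix D. Proof of Section 4.4

We prove Corollary 2. The cost is $\bar C$-Lipschitz in $z$, so $V(\rho)$ is at most the right side of (6).

For the converse, take a policy $f$, which we may assume deterministic. Mixing perturbations shows that $t\mapsto C_Q(f;t)$ is concave. It is also nondecreasing with values in $[0,1]$, so it has a supergradient $\gamma\in[0,1/\rho]$ at $\rho$. Every bounded perturbation therefore satisfies
$$\mathbb E\big[c(f(X');Y)-\gamma\|X'-X\|_q\big]\le C_Q(f;\rho)-\gamma\rho.$$

Choose points $x_1,x_2,\dots$ such that the pairs $(x_l,f(x_l))$ are dense in the graph of $f$. Let $X'$ maximize the integrand over $X$ and those of $x_1,\dots,x_n$ that lie within distance $n$ of $X$. Monotone convergence as $n\to\infty$ gives
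$$\gamma\rho+\mathbb E\max\{C_h(f^+(X)-Y),\ C_b(Y-f^-(X))\}\le C_Q(f;\rho),$$
where
$$f^+(x)=\sup_{x'}\Big[f(x')-\frac{\gamma}{C_h}\|x'-x\|_q\Big],\qquad f^-(x)=\inf_{x'}\Big[f(x')+\frac{\gamma}{C_b}\|x'-x\|_q\Big].$$

We have $0\le f^-\le f^+\le1$. Take $g=f^-$ if $C_b\ge C_h$, and $g=f^+$ otherwise. Then $\bar C\operatorname{Lip}_q(g)\le\gamma$, and $c(g(X);Y)$ is at most the maximum above. This proves (6). It also shows that the infimum may be restricted to functions with $\bar C\operatorname{Lip}_q(g)\le1/\rho$.

For such a $g$, Theorem 1 gives a function $F$ of at most $k$ coordinates with
$$\operatorname{Lip}_q(F)\le\operatorname{Lip}_q(g),\qquad\|g-F\|_\mu\le\operatorname{Lip}_q(g)\,\rho\varepsilon/\sqrt B.$$
Clipping $F$ to $[0,1]$ preserves both bounds. Replacing $g$ by $F$ raises the objective in (6) by at most $\bar C\sqrt B\,\|g-F\|_\mu\le\varepsilon$. That objective is an upper bound on $C_Q(F;\rho)$, so $V_k(\rho)\le V(\rho)+\varepsilon$. ∎

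## Appendix E. Proof of Section 5

We prove Theorem 4. Every instance has the form $Y=\mathbf 1\{\varphi(X)>t\}$, where $\varphi$ is 1-Lipschitz in $\ell_q$ and $\varphi(X)$ has a density bounded by some $\Lambda$.

Consider the policy $\frac12+(\varphi-t)/(2a)$, clipped to $[0,1]$. Its nominal cost is at most $\Lambda a/2$, and a feasible perturbation adds at most $\rho/(2a)$. Choosing $a=\sqrt{\rho/\Lambda}$ gives
$$V(\rho)\le\sqrt{\Lambda\rho}.\tag{16}$$
For the lower bounds, the robust cost is at least the nominal cost. The nominal cost is at least the Bayes error of predicting $Y$ from the information available to the policy.

**(i)** Take $\varphi(x)=\langle w,x\rangle/\|w\|_2$ and $t=0$. This function is 1-Lipschitz in $\ell_q$ for $q\le2$, and $\Lambda\le1$.

Suppose that a jointly Gaussian observation explains a fraction $\kappa^2$ of the variance of a centered Gaussian variable. Then the Bayes error for the sign of that variable is $\arccos(\kappa)/\pi\ge(1-\kappa)/2$. For $w=(1,\dots,1)$ and at most $k$ observed coordinates, $\kappa^2\le k/s$. This gives the feature bound.

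For the sample bound, draw $w\sim N(0,I)$. Let $\Pi$ be the projection onto the span of the training covariates, and reveal $\Pi w$ to the learner. This determines all the training demands. Conditionally on the training covariates and the test point $X$, we have $\kappa=\|\Pi X\|_2/\|X\|_2$. Since $\mathbb E\kappa^2\le N/s$, the bound holds on average over $w$, and hence for some $w$.

**(ii)** Take $\varphi(x)=x_i$ and $t=0$, with $i$ uniform on $\{1,\dots,s\}$. Given the sample, $i$ is uniform on the set $\mathcal I$ of coordinates consistent with it. The size of $\mathcal I$ is distributed as $1+\operatorname{Bin}(s-1,2^{-N})$, so $\mathbb E[1/|\mathcal I|]\le2^N/s$. The Bayes error at a fresh point $X$ is
$$\frac12-\frac12\,\mathbb E\Big|\frac1{|\mathcal I|}\sum_{l\in\mathcal I}\operatorname{sign}X_l\Big|\ \ge\ \frac12-\frac12\sqrt{\mathbb E[1/|\mathcal I|]}\ \ge\ \frac12-\frac12\sqrt{2^N/s}.$$

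**(iii) and (iv)** Take $\varphi(x)=\max_ix_i$, and let $t$ be the median of $\varphi(X)$. Then $\mathbb P(X_i>t)=1-2^{-1/s}\le1/s$.

Fix $J$ with $|J|\le k$, and let $E$ be the event that no coordinate in $J$ exceeds $t$. On $E$ we have $\mathbb P(Y=1\mid X_J)\le1/2$. The Bayes error given $X_J$ is therefore at least $\mathbb P(Y=1,E)\ge1/2-k/s$.

It remains to bound $\Lambda$. Let $\phi$ and $\Phi$ be the density and distribution function of one coordinate. The density of the maximum satisfies
$$s\,\phi(x)\Phi(x)^{s-1}\le\min\Big\{s\,\phi(x),\ \frac{\phi(x)}{1-\Phi(x)}\Big\},$$
because $s(1-\Phi)\Phi^{s-1}$ is a binomial probability.

For the exponential law the second term is at most 1, so $\Lambda\le1$. For the Gaussian law the second term is at most $1+\max(x,0)$, and the first is at most 1 when $x\ge\sqrt{2\log s}$. So $\Lambda\le1+\sqrt{2\log s}$. Both claims now follow from (16). ∎
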